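# SHARP MOMENT CONDITIONS FOR THE FITTED VALUES OF ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares fitting of the first $N+1$ Legendre polynomials ($d=1$), or trigonometric functions of $d$ variables ordered by the Euclidean length of the frequency, is studied in the model $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$. The design points are i.i.d. with a density, $Ef(X_1)^2<\infty$, and the errors are i.i.d. and independent of the design. For centred errors of finite variance the fitted values are known to be consistent whenever $N\to\infty$ and $N/n\to0$. It is shown that $\widehat f_n(X_1)\to f(X_1)$ in probability for all such densities, functions and sequences if and only if $E|\eta_1|^{2d/(d+1)}<\infty$ and $E\eta_1=0$. The corresponding exact condition for convergence in $q$th mean, $0<q\le2$, is also found, as is the fastest growth of $N$ permitted by a moment of order $1\le r<2d/(d+1)$. For a suitably rearranged trigonometric system on the circle, finite variance cannot be weakened at all.

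*Mathematics Subject Classification*: 62G08, 62G20, 42B08.

*Key words and phrases*: least squares, series estimator, infinite variance, hat matrix, weak type inequality.

## 1. Introduction

Suppose that we observe $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$. The design points $X_i$ are i.i.d. with an absolutely continuous distribution $\mu$ on $Q\subset\mathbb R^d$, and $f\in L^2(\mu)$. The errors $\eta_i$ are independent copies of a real random variable $\eta$ and are independent of the design. We consider two orthonormal systems $e_0,e_1,\dots$:

(T) $Q=[0,2\pi]^d$, and the $e_k$ are the normalized functions $\cos\langle\xi,x\rangle$, $\sin\langle\xi,x\rangle$, $\xi\in\mathbb Z^d$, listed in nondecreasing order of the Euclidean norm $|\xi|$;

(L) $d=1$, $Q=[-1,1]$, and the $e_k$ are the Legendre polynomials.

For $1\le N<n$ let $\widehat f_n$ minimize $\sum_i(Y_i-g(X_i))^2$ over $g\in U_N=\operatorname{span}(e_0,\dots,e_N)$. Put
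$$R^{(q)}_{nN}=\frac1n\sum_{i=1}^nE|f(X_i)-\widehat f_n(X_i)|^q=E|f(X_1)-\widehat f_n(X_1)|^q,\qquad 0<q\le2,$$
and $R^{(0)}_{nN}=E\min(1,|f(X_1)-\widehat f_n(X_1)|)$, so that $q=0$ corresponds to convergence in probability. A sequence $N=N(n)$ is called *admissible* if $N\to\infty$ and $N/n\to0$. Our starting point is the following result [14, Theorem 3.1 and Section 4].

**Theorem 1.1** (Popiński). *If $E\eta=0$ and $E\eta^2<\infty$, then $R^{(2)}_{nN}\to0$ for all $\mu$ and $f$ as above and every admissible sequence.*

This theorem places no restriction on the density. The aim of the present paper is to find how far its assumption on the errors can be weakened.

The later theory of series least squares [3], [8], [9] also assumes at least finite error variance. Han and Wellner [11] allow infinite variance and prove both upper and lower bounds, but their estimator ranges over a uniformly bounded class satisfying an entropy condition, which excludes the spaces $U_N$. If $E|\eta|^r<\infty$ with $1<r<2$, the inequalities of Hölder and von Bahr–Esseen [1] give consistency for any system, but only when $N=O(n^{2-2/r})$. We know of no published improvement of this that is valid for every density.

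The answer is governed by the exponent
$$p=\frac{2d}{d+1}.$$
Let $\Phi_q(t)=|t|^{\max(p,q)}$ for $q\ne p$, and $\Phi_p(t)=|t|^p\ln(e+|t|)$. We prove that, for each $0\le q\le2$, the error $R^{(q)}_{nN}$ tends to zero for all $\mu$, $f$ and all admissible sequences if and only if
$$E\Phi_q(\eta)<\infty\quad\text{and}\quad E\eta=0.\tag{1}$$
For convergence in probability the exact requirement is thus a first moment on the line, a moment of order $4/3$ in the plane, and one of order $3/2$ in space.

Sufficiency is proved in Section 2 by means of a weak type inequality for the hat matrix, with a constant independent of the design. Section 3 shows that this inequality is attained by the uniform design in case (T) and by the arcsine design in case (L). Section 4 deduces the necessity of (1). It also shows that the exact growth condition under a moment of order $1\le r<p$ is $N=O(n^{2d(r-1)/((d-1)r)})$, and that the ordering of the system is essential.

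The exponent $p$ is familiar from spherical Fourier inversion with respect to Lebesgue measure (Herz [12]). Sums like the one in Lemma 2.1 are the variances studied for orthogonal polynomial ensembles in [6] and [2]. Our choice of test functions in Lemma 2.2 is modelled on the balanced maps used for eigenvalue bounds in [5]. In Section 3 we use cubes adapted to the holes of the sample, as in [13], and test against frequencies near the boundary of the spectrum, as in Yudin's bound for Lebesgue constants [16].

## 2. Sufficient conditions for consistency

The letters $c,C$ denote positive constants depending at most on $d$ and on the exponents $q,r$. Conditional expectation given the design is written $E_\eta$.

Let $V_k$ be the space of real trigonometric polynomials with frequencies $|\xi|\le k$ in case (T), and of polynomials of degree at most $k$ in case (L). Put $V_k=\{0\}$ for $k<0$. Then $1\in V_0$, $V_kV_m\subset V_{k+m}$, and for integers $k\ge0$, $l\ge1$,
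$$c(k+1)^d\le\dim V_k\le C(k+1)^d,\qquad \dim V_l-\dim V_{l-k}\le Ckl^{d-1}.\tag{2}$$
In case (T) this follows by comparing numbers of lattice points with volumes. From now on $l$ is the least integer with $U_N\subset V_l$. Thus $V_{l-1}\subset U_N$ and $cN\le l^d\le CN$. We set
$$\sigma=l^{(d-1)/2}/n,\qquad\text{so that}\qquad n\sigma^p=(l^d/n)^{p-1}\le C.$$

A nonzero analytic function vanishes only on a null set. Hence, for any fixed $m\le n$ linearly independent analytic functions, the vectors of their values at any $m$ design points are almost surely linearly independent. In particular the *hat matrix* $H=(h_{ij})$, that is, the orthogonal projection of $\mathbb R^n$ onto $\{(g(X_i))_i:g\in U_N\}$, has rank $N+1$. It satisfies
$$|h_{ij}|\le1,\qquad\sum_jh_{1j}=1,\qquad E\sum_jh_{1j}^2=Eh_{11}=\frac{N+1}n.\tag{3}$$
Here and below, exchangeability converts averages over all rows into expectations for the first row. We have
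$$\widehat f_n(X_1)-f(X_1)=b+S,\qquad S=\sum_jh_{1j}\eta_j,\qquad Eb^2\le\operatorname{dist}(f,U_N)^2,\tag{4}$$
where the distance is taken in $L^2(\mu)$. As in [14], the last bound holds because $H$ gives the best approximation at the design points. The distance tends to zero as $N\to\infty$, so only $S$ has to be studied.

**Lemma 2.1.** *Let $W\subset U$ be finite-dimensional spaces of real functions, and let $H$ be the hat matrix of $U$ at arbitrary points $x_1,\dots,x_n$. Let $\varphi=(\varphi_a)$ be a finite family of real functions with $\sum_a\varphi_a^2=1$ and $\varphi_aW\subset U$. Then*
$$\sum_{i,j}h_{ij}^2\big(1-\langle\varphi(x_i),\varphi(x_j)\rangle\big)\le\dim U-\dim W.$$

*Proof.* Let $M_a=\operatorname{diag}(\varphi_a(x_i))$, so that $\sum_aM_a^2=I$. The left side equals
$$\operatorname{Tr}H-\sum_a\operatorname{Tr}(HM_aHM_a)=\sum_u\sum_a\|(I-H)M_au\|^2,$$
where $u$ runs through an orthonormal basis of the range of $H$. Choose this basis to extend a basis of the space of value vectors of $W$. The inner sum vanishes for $u$ in that space. It is at most $1$ for the other basis vectors, and there are at most $\dim U-\dim W$ of them. ∎

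**Lemma 2.2.** *Almost surely, for every $s>0$,*
$$\sum_{i,j}\min(1,h_{ij}^2/s^2)\le Cn^2(\sigma/s)^p.\tag{5}$$
*If $d=1$, then also*
$$\sum_i\Big|\sum_jh_{ij}\mathbf 1(|h_{ij}|>s)\Big|\le Cn.\tag{6}$$

*Proof.* We construct a positive semidefinite matrix $\omega$ with entries in $[0,1]$ such that
$$\sum_{i,j}\big(\omega_{ij}+s^{-2}h_{ij}^2(1-\omega_{ij})\big)\le Cn^2(\sigma/s)^p.\tag{7}$$
Put $\kappa=(s/\sigma)^{2/(d+1)}$. Then
$$n^2(\sigma/s)^p=n^2\kappa^{-d}=s^{-2}\kappa l^{d-1}.$$
If $\kappa<1$, take $\omega_{ij}\equiv1$. If $\kappa\ge l$, take $\omega=0$ and use $\sum h_{ij}^2\le Cl^d$.

Otherwise let $k=\lfloor\kappa\rfloor\le l-1$ and $m=\dim V_k\le n$. We use Forster's theorem [10]: if every $m$ of $n\ge m$ given vectors in $\mathbb R^m$ are linearly independent, then some nonsingular linear map, followed by normalization, takes them to unit vectors $u_i$ with $\sum_iu_iu_i^T=(n/m)I$. Thus $V_k$ has a basis $v=(v_1,\dots,v_m)$ for which $u_i=v(X_i)/|v(X_i)|$ satisfy this identity. The function $|v|$ has no zeros, because $1\in V_k$. Define
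$$\varphi_{ab}=v_av_b/|v|^2,\qquad\omega_{ij}=\langle\varphi(X_i),\varphi(X_j)\rangle=\langle u_i,u_j\rangle^2.$$
Then $\sum\omega_{ij}=n^2/m\le Cn^2\kappa^{-d}$. The space $W=|v|^2V_{l-1-2k}$ and all the spaces $\varphi_{ab}W$ lie in $V_{l-1}\subset U_N$. Lemma 2.1 and (2) give $\sum h_{ij}^2(1-\omega_{ij})\le Ckl^{d-1}$. This proves (7), and (5) follows term by term.

For $d=1$ the right side of (7) is $Cn/s$. Since
$$|h_{ij}\mathbf 1(|h_{ij}|>s)-h_{ij}\omega_{ij}|\le s\omega_{ij}+s^{-1}h_{ij}^2(1-\omega_{ij}),$$
it suffices to prove (6) for the matrix $H\circ\omega=(h_{ij}\omega_{ij})$. By the Schur product theorem both $H\circ\omega$ and $(I-H)\circ\omega$ are positive semidefinite, so $\|H\circ\omega\|\le1$. Its vector of row sums therefore has Euclidean norm at most $\sqrt n$, and hence $\ell^1$ norm at most $n$. ∎

**Theorem 2.1.** *Let $0\le q\le2$ and assume* (1). *Then in both cases* (T) *and* (L) *we have $R^{(q)}_{nN}\to0$ for every absolutely continuous $\mu$, every $f\in L^2(\mu)$ and every admissible sequence.*

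*Proof.* Condition (1) is the same for all $q<p$. We may therefore assume that either $q\ge1$, or $d=1$ and $0<q<1$. Let $\phi(u)=\min(u^2,|u|^q)$. Then
$$\phi(u)\le\min(1,u^2)+\sum_{m\ge0}2^{(m+1)q}\mathbf 1(|u|>2^m).$$
From (5) and $|h_{1j}|\le1$ we obtain, for every real $t$,
$$E\sum_j\phi(th_{1j})\le C|t|^p\Big(1+\sum_{m\ge0,\ 2^m<|t|}2^{m(q-p)}\Big)\le C(1+\Phi_q(t)).$$
By (3) the left side is also at most $t^2(N+1)/n\to0$. Putting $\zeta_j=h_{1j}\eta_j$, we get by dominated convergence
$$\Delta_n:=E\sum_j\phi(\zeta_j)\to0.$$
Let $\zeta_j'=\zeta_j\mathbf 1(|\zeta_j|\le1)$ and $\zeta_j''=\zeta_j-\zeta_j'$. As $E\eta=0$,
$$S=\sum_j(\zeta_j'-E_\eta\zeta_j')+\sum_j(\zeta_j''-E_\eta\zeta_j'').$$
The first sum has second moment at most $\Delta_n$. For the second, recall that independent centred variables $Z_j$ satisfy [1]
$$E\Big|\sum_jZ_j\Big|^r\le2\sum_jE|Z_j|^r,\qquad1\le r\le2.\tag{8}$$
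If $q\ge1$, then (8), applied conditionally on the design, bounds the $q$th moment of the second sum by $8\Delta_n$.

If $d=1$ and $q<1$, then $E|\sum_j\zeta_j''|^q\le\Delta_n$ by subadditivity. Moreover,
$$E\Big|\sum_jE_\eta\zeta_j''\Big|\le E|\eta|g_n(\eta),\qquad g_n(t)=E\Big|\sum_jh_{1j}\mathbf 1(|th_{1j}|>1)\Big|.$$
By (6) and (3) we have $g_n(t)\le\min(C,|t|(N+1)/n)$, so this term also tends to zero. Thus $E|S|^q\to0$, and (4) completes the proof. ∎

The next theorem extends the risk bound (9) of [14] and covers moments below $p$.

**Theorem 2.2.** *Let $1\le r\le2$, $E|\eta|^r<\infty$ and $E\eta=0$. In cases* (T) *and* (L), *for every absolutely continuous $\mu$ and $f\in L^2(\mu)$,*
$$R^{(r)}_{nN}\le C\big(\operatorname{dist}(f,U_N)^r+\Lambda_rE|\eta|^r\big),\qquad
\Lambda_r=\begin{cases}(N/n)^{r-1},&r>p,\\ (N/n)^{p-1}\ln(N+1),&r=p,\\ n^{1-r}N^{r(d-1)/(2d)},&r<p.\end{cases}$$
*If $r<p$, then $R^{(r)}_{nN}\to0$ for every admissible sequence satisfying*
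$$N=O(n^\beta),\qquad\beta=\frac{2d(r-1)}{(d-1)r}.\tag{9}$$

*Proof.* By (5), the function $F(s)=E\#\{j:|h_{1j}|>s\}$ is at most $Cn\min(1,(\sigma/s)^p)$. For $r<p$ this gives
$$E\sum_j|h_{1j}|^r=\int_0^\infty rs^{r-1}F(s)\,ds\le Cn\sigma^r.$$
For $r\ge p$ we integrate only up to $\theta=l^d/n$, since by (3) the entries exceeding $\theta$ contribute at most $C\theta^{r-1}$. In all cases we obtain
$$E\sum_j|h_{1j}|^r\le C\Lambda_r,\tag{10}$$
and the risk bound follows from (4) and (8).

Condition (9) says that $\Lambda_r$ is bounded. Write $\eta$ as the sum of a bounded centred variable and a centred variable with arbitrarily small $r$th moment. The contribution of the first to $S$ tends to zero in mean square by (3). That of the second is uniformly small in $r$th mean by (8) and (10). ∎

## 3. Lower bounds for the hat matrix

Let $\Theta_1,\dots,\Theta_n$ be independent and uniform on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The *standard design* is $X_i=\Theta_i$ in case (T) and $X_i=\cos\Theta_i$ in case (L). In both cases its density is bounded away from zero. Norms of functions on $\mathbb T^d$ refer to the normalized measure, and $\|x\|$ is the distance from $x\in\mathbb T^d$ to $0$.

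We shall need sequences for which $n/N$ grows arbitrarily slowly. The usual bounds on the least eigenvalue of the Gram matrix require $n\ge CN\ln N$, so we first prove a substitute.

**Lemma 3.1.** *There is an integer $A=A(d)$ such that, for all integers $L\ge1$ and $n\ge AL^d$,*
$$E\min_g\sum_{i=1}^ng(\Theta_i)^2\ge cn,$$
*where $g$ runs through the real trigonometric polynomials with frequencies $|\xi|\le L$ and $\|g\|_1=1$.*

*Proof.* Splitting the sample into blocks, we may assume that $n=AL^d$. We use two known facts.

(a) If $P$ is an algebraic polynomial of degree at most $k$, and a measurable set $F$ occupies at least half of a cube, then the supremum of $|P|$ on the cube is at most $(8d)^k\sup_F|P|$ (see [7]).

(b) Consider a suitably measurable class of sets of Vapnik–Chervonenkis dimension at most $v$, each of probability greater than $1/2$. The probability that $\nu\ge\max(v,16)$ independent points miss some set of the class is at most $2(2e\nu/v)^v2^{-\nu/4}$ (see [4]).

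Let $y$ run through the $L^d$ points of the grid of step $2\pi/L$. For $1\le m\le L$ let $Q_{ym}$ be the cube with centre $y$ and side $2\pi m/L$. Apply the inequality $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ in each variable, and then Bernstein's inequality in $L^1$. This gives $\sum_y\sup_{Q_{y1}}|g|\le CL^d\|g\|_1$. Applying the same bound to derivatives, we get for $\|g\|_1=1$
$$\sum_y\sup_{Q_{ym}}|\partial^\alpha g|\le Cm^dL^{d+|\alpha|}.$$
Let $B$ be a positive integer and $\Gamma=(9d)^B$. Denote by $\varepsilon_{ym}$ the maximal error on $Q_{ym}$ of the Taylor polynomial of $g$ at $y$ of degree $Bm-1$. Then
$$\sum_y\varepsilon_{ym}\le Cm^dL^d\frac{(\pi dm)^{Bm}}{(Bm)!}\le Cm^dL^d\Big(\frac{e\pi d}B\Big)^{Bm}.$$
We fix $B=B(d)$ so large that
$$2\sum_m\Gamma^m\sum_y\varepsilon_{ym}\le L^d/2.\tag{11}$$

Call $Q_{ym}$ *good* if every polynomial $P$ of degree at most $Bm$ satisfies
$$\sup_{Q_{ym}}|P|\le\Gamma^m\max_{\Theta_i\in Q_{ym}}|P(\Theta_i)|.$$
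By (a), for $P\ne0$ the set where $|P|>\Gamma^{-m}\sup_{Q_{ym}}|P|$ occupies more than half of $Q_{ym}$. The cube is good if the sample meets all these sets. They are positivity sets of polynomials of degree at most $2Bm$, so (b) applies with $v=(3Bm)^d$.

The number $\nu$ of sample points in $Q_{ym}$ is binomial with mean $Am^d$, and $\nu<Am^d/2$ has probability at most $e^{-Am^d/8}$. If $A$ is large and $\nu\ge Am^d/2$, the bound in (b) is at most $e^{-\nu/8}$. Hence $Q_{ym}$ fails to be good with probability at most $2e^{-Am^d/16}$.

For large $A$, the event $\Omega$ that all the cubes $Q_{yL}$ are good thus has probability at least $3/4$. On $\Omega$ let $m(y)$ be the least $m$ for which $Q_{ym}$ is good. Enlarging $A$ again, we have
$$E\,\mathbf 1_\Omega(2\Gamma^2)^{m(y)}\le2\sum_{m\ge1}(2\Gamma^2)^me^{-A(m-1)/16}\le C.$$
So with probability at least $1/2$ the event $\Omega$ occurs and $\sum_y(2\Gamma^2)^{m(y)}\le CL^d$.

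Suppose this happens. Apply the definition of a good cube to the Taylor polynomials of $g$, and use $L^d\le\sum_y\sup_{Q_{y1}}|g|$ together with (11). For every $g$ we obtain
$$\frac{L^d}2\le\sum_y\Gamma^{m(y)}\max_{\Theta_i\in Q_{y,m(y)}}|g(\Theta_i)|\le CL^{d/2}\Big(\sum_m2^{-m}\sum_y\sum_{\Theta_i\in Q_{ym}}g(\Theta_i)^2\Big)^{1/2}.$$
For fixed $m$ each point lies in at most $(m+1)^d$ of the cubes $Q_{ym}$. Therefore $\sum_ig(\Theta_i)^2\ge cL^d$, as required. ∎

In case (T) put $\delta_{ij}=\|\Theta_i-\Theta_j\|$. In case (L) let $\delta_{ij}$ be the smaller and $\delta_{ij}^*$ the larger of the numbers $\|\Theta_i\pm\Theta_j\|$.

**Lemma 3.2.** *For every integer $k\ge1$,*
$$\sum_{i,j}h_{ij}^2\min(1,k\delta_{ij})^2\le Ckl^{d-1}.$$

*Proof.* In case (T) apply Lemma 2.1 with $\varphi(x)=(\cos mx_a,\sin mx_a)$ and $W=V_{l-1-m}$. Average over $m=1,\dots,k$ and sum over the coordinates $a$. It remains to note that
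$$\frac1k\sum_{m=1}^k(1-\cos mu)\ge c\min(1,k|u|)^2,\qquad|u|\le\pi.$$
For $k|u|\le\pi$ this follows from $1-\cos t\ge2t^2/\pi^2$, and otherwise from $\sum_m\cos mu\le\pi/(2|u|)$. This argument is valid for arbitrary nodes.

In case (L) let $\widetilde H$ be the trigonometric hat matrix of degree $l$ at the $2n$ nodes $\pm\Theta_i$. It commutes with reflection and acts as $H$ on even vectors. Hence $h_{ij}=\widetilde h(\Theta_i,\Theta_j)+\widetilde h(\Theta_i,-\Theta_j)$, and the bound for $\widetilde H$ implies the bound for $H$. ∎

**Lemma 3.3.** *There are an integer $K$ and a number $\epsilon>0$, depending only on $d$, with the following property for the standard design. Let $n\ge Kl^d$, and let $k$ be an integer with $K\le k\le l/4$. If $d=1$, assume also that $k\ge K\sqrt l$. Then there is a random variable $Z$, determined by $\Theta_1,\dots,\Theta_n$, such that*
$$0\le Z\le\#\{j:|h_{1j}|>\epsilon\sigma k^{(d+1)/2}\},\qquad EZ\ge cn/k^d,\qquad EZ^2\le C(n/k^d)^2.$$

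*Proof.* Put $\lambda=(l/k)^{(d-1)/2}$ and $w(u)=\min(u,u^{-d-1})$. We construct a kernel concentrated at distances of order $1/k$, and test $I-H$ against it.

Fix a smooth real function $\psi$ supported in $[-2,2]$ such that $\psi\ge0$ on $[-1,2]$, $\psi\ge1$ on $[0,1]$, and $\int u^m\psi(u)\,du=0$ for $m=0,\dots,d$. To obtain it, cancel the moments of a nonnegative bump by a function supported in $[-2,-1]$. Let
$$\tau(\xi)=(l/|\xi|)^{d-1}\psi\big((|\xi|-l)/k\big),\qquad T(x)=\sum_{\xi\in\mathbb Z^d}\tau(\xi)\cos\langle\xi,x\rangle.$$
In polar coordinates,
$$\widehat\tau(x):=\int_{\mathbb R^d}\tau(\xi)e^{i\langle\xi,x\rangle}d\xi=kl^{d-1}\int\psi(u)J((l+ku)|x|)\,du,$$
where $J$ is the radial Fourier transform of the surface measure of the unit sphere ($J(t)=2\cos t$ if $d=1$). It is known [15, Section 1.2] that $J(t)=e^{it}a_+(t)+e^{-it}a_-(t)$ for $t>0$, with
$$|a_\pm^{(m)}(t)|\le C_mt^{-(d-1)/2-m},\qquad|J^{(m)}(t)|\le C_mt^{-(d-1)/2}.$$
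For $k|x|\le1$, Taylor's formula and the vanishing moments bound the last integral by $C(k|x|)^{d+1}(l|x|)^{-(d-1)/2}$. For $k|x|>1$, integrating by parts $d+1$ times bounds it by $C(k|x|)^{-d-1}(l|x|)^{-(d-1)/2}$. Thus $|\widehat\tau(x)|\le Ckl^{d-1}\lambda^{-1}w(k|x|)$, and Poisson summation yields
$$|T(x)|\le Ckl^{d-1}\lambda^{-1}\big(w(k\|x\|)+k^{-d-1}\big).\tag{12}$$

Let $\mathbf T$ be the matrix with entries $T(\Theta_i-\Theta_j)$ in case (T), and $\frac12(T(\Theta_i-\Theta_j)+T(\Theta_i+\Theta_j))$ in case (L). Let $\mathbf c_\xi,\mathbf s_\xi$ be the vectors with coordinates $\cos\langle\xi,\Theta_i\rangle$ and $\sin\langle\xi,\Theta_i\rangle$. Then
$$\operatorname{Tr}((I-H)\mathbf T)=\sum_\xi\tau(\xi)\big(\|(I-H)\mathbf c_\xi\|^2+\|(I-H)\mathbf s_\xi\|^2\big),$$
with the sine terms omitted in case (L). The terms with $|\xi|\le l-1$ vanish, and all other terms are nonnegative.

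Suppose that $l<|\xi|\le l+k$. Then $\tau(\xi)\ge c$, and $(I-H)\mathbf c_\xi$ is the vector of values of $g=\cos\langle\xi,\cdot\rangle-v$ for some trigonometric polynomial $v$ with frequencies of norm at most $l$. Integrating $g$ against $\cos\langle\xi,\cdot\rangle$ shows that $\|g\|_1\ge1/2$. By Lemma 3.1 with $L=2l$, the corresponding term has expectation at least $cn$. There are at least $ckl^{d-1}$ such $\xi$, since each $\xi'\in\mathbb Z^{d-1}$ with $|\xi'|\le l$ can be completed by at least $k$ last coordinates. Consequently,
$$E\operatorname{Tr}((I-H)\mathbf T)\ge cnkl^{d-1}.$$

Comparing this with (12), we find that
$$c\lambda\le E\sum_j|h_{1j}|w(k\delta_{1j})+k^{-d-1}\Big(1+E\sum_j|h_{1j}|\Big)+\Delta,$$
where $\Delta=0$ in case (T), while in case (L)
$$\Delta=Ew(k\delta_{11}^*)+E\sum_j|h_{1j}|w(k\delta_{1j}^*)\le2Ew(k\delta_{11}^*)+\big((N+1)Ew(k\delta_{12}^*)^2\big)^{1/2}\le C\sqrt l/k.$$
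Here we used that $\delta_{11}^*$ is uniform on $[0,\pi]$ and that $P(\delta_{12}^*\le u)=(u/\pi)^2$. The middle term is at most $C\lambda/k$ if $d\ge2$, by (10) with $r=1$. It is at most $C\sqrt l/k$ if $d=1$, by (3) and the Schwarz inequality. For large $K$ we therefore have
$$E\sum_{j\ge2}|h_{1j}|w(k\delta_{1j})\ge c\lambda.\tag{13}$$

Put $z=n/k^d\ge1$ and $s=\sigma k^{(d+1)/2}$, so that $zs=\lambda$ and $zs^2=kl^{d-1}/n$. Given $\Theta_1$, the variables $\delta_{1j}$, $j\ge2$, are independent with density at most $Cu^{d-1}$. Hence the terms with $|h_{1j}|\le\epsilon s$ contribute at most $C\epsilon\lambda$ to (13). By Lemma 3.2 and the Schwarz inequality, the terms with $k\delta_{1j}>R\ge1$ contribute at most
$$C(zs^2)^{1/2}(z/R)^{1/2}=C\lambda R^{-1/2}.$$
Fix $\epsilon$ and $R$ so that these two bounds total at most half of the right side of (13), and define
$$Z=\#\{j\ge2:\ k\delta_{1j}\le R,\ |h_{1j}|>\epsilon s\}.$$
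Since $w(u)\le\min(1,u)$, Lemma 3.2 applied to the remaining terms gives $c\lambda\le(zs^2)^{1/2}(EZ)^{1/2}$, that is, $EZ\ge cz$. Finally, given $\Theta_1$, the variable $Z$ is dominated by a binomial variable with mean at most $Cz$. So $EZ^2\le Cz^2$. ∎

## 4. Necessary conditions for consistency

In this section $f=0$, so that $\widehat f_n(X_1)=S$. We begin with an elementary inequality. Let $\eta$ be symmetric, let $\alpha\ge0$ and $E|\eta|^\alpha<\infty$, and put
$$\gamma(t)=|t|^\alpha\mathbf 1(|t|>1),\qquad G(t)=E\gamma(t\eta),\qquad\Sigma=\sum_jG(|h_{1j}|).$$
Let $u=E_\eta\gamma(\max_j|h_{1j}\eta_j|)$. Considering the events that exactly one summand of $S$ exceeds $1$ in modulus, we get $u\ge(1-u)\Sigma$. Also, for at least one of the two signs of the largest summand, $|S|$ is no smaller than the modulus of that summand. Thus $E_\eta\gamma(S)\ge u/2$, and
$$E\gamma(S)\ge\frac12E\frac{\Sigma}{1+\Sigma}.\tag{14}$$

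**Theorem 4.1.** *Let $0\le q\le2$, and consider case* (T) *or* (L) *with the standard design and $f=0$. If $R^{(q)}_{nN}\to0$ for every admissible sequence, then* (1) *holds. Hence* (1) *is necessary and sufficient for the conclusion of Theorem* 2.1.

*Proof.* We first show that $E\Phi_\alpha(\eta)<\infty$ for $\alpha=0$, and then, if $q=p$, for $\alpha=p$. Replacing $\eta$ by the difference of two independent copies preserves the hypothesis and does not affect the finiteness of these moments. So we may assume that $\eta$ is symmetric. For both values of $\alpha$ the hypothesis implies that $E\gamma(S)\to0$ along every admissible sequence.

Suppose that $E\Phi_\alpha(\eta)=\infty$. Fix an integer $a\ge K$, and for $m\ge2$ put
$$z_m=a2^{md},\qquad t_m=\epsilon a^{-1}2^{-m(d+1)/2}.$$
Since $z_m=\epsilon^pa^{1-p}t_m^{-p}$,
$$\sum_{m\ge2}z_mG(t_m)=\epsilon^pa^{1-p}E\Big[|\eta|^\alpha\sum_{m:\ 1/t_m<|\eta|}t_m^{\alpha-p}\Big]=\infty.$$
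Indeed, $1/t_m$ is a geometric progression, so the expression in brackets has the order of $\Phi_\alpha(\eta)$ for large $|\eta|$. Choose $M$ with $\sum_{m=2}^Mz_mG(t_m)\ge1$.

Let $l$ be a large power of $2$, and take $U_N=V_l$ and $n=al^d$. Lemma 3.3 applies to $k=2^{-m}l$ for $2\le m\le M$. It gives variables $0\le Z_m\le\#\{j:|h_{1j}|>t_m\}$ with $EZ_m\ge cz_m$ and $EZ_m^2\le Cz_m^2$.

Set $g_m=G(t_m)-G(t_{m+1})$ for $m<M$, and $g_M=G(t_M)$. As $G$ is nondecreasing on $[0,\infty)$, we have $g_m\ge0$ and $\Sigma\ge\Sigma':=\sum_mg_mZ_m$. Summation by parts gives
$$\sum_mg_mz_m\ge\frac12\sum_mz_mG(t_m)\ge\frac12.$$
Hence $E\Sigma'\ge c$, and by Minkowski's inequality $(E\Sigma'^2)^{1/2}\le CE\Sigma'$. The Paley–Zygmund inequality and (14) now yield $E\gamma(S)\ge c$, with $c$ independent of $a$.

Carry this out for every $a$, choosing the resulting pairs $(n_a,N_a)$ strictly increasing. Since $N_a/n_a\le C/a$, the sequence defined by $N(n)=N_a$ for $n_a\le n<n_{a+1}$ is admissible. This is a contradiction.

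We return to the original error law. If $q>p$, then $E|S|^q<\infty$ for some $n$. As $h_{11}>0$, Fubini's theorem gives $E|\eta|^q<\infty$. Finally, Theorem 2.1 applied to $\eta-E\eta$, together with $\sum_jh_{1j}=1$, shows that $S\to E\eta$ in probability. Thus $E\eta=0$. ∎

Below the critical moment, the growth condition of Theorem 2.2 is exact.

**Theorem 4.2.** *Consider case* (T) *with $d\ge2$, the uniform design and $f=0$. Let $1\le r<p$. For every admissible sequence violating* (9) *there is a symmetric error law with $E|\eta|^r<\infty$ for which $R^{(0)}_{nN}\not\to0$.*

*Proof.* Apply Lemma 3.3 with $k=K$, and then the Paley–Zygmund inequality. For large $n$, with probability at least $c$, at least $cn$ of the numbers $|h_{1j}|$ exceed $t_n=\epsilon K^{(d+1)/2}\sigma$. Since (9) fails, $nt_n^r$ is unbounded. Choose a subsequence $n_m$ with
$$\sum_m1/n_m\le1,\qquad\sum_m(n_mt_{n_m}^r)^{-1}<\infty.$$
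Let the law of $\eta$ put mass $1/(2n_m)$ at each of the points $\pm1/t_{n_m}$, and the remaining mass at $0$. Then $E|\eta|^r<\infty$. For $n=n_m$ and $\alpha=0$ we have $P(\Sigma\ge c)\ge c$, so (14) gives $P(|S|>1)\ge c$. ∎

For $r=1$ we have $\beta=0$. So when $d\ge2$ no admissible sequence works for all centred integrable errors, whereas when $d=1$ every admissible sequence gives convergence in probability.

The proof of Theorem 1.1 does not depend on the order of the functions $e_k$. Our last example shows that no argument with this property can go below finite variance.

**Theorem 4.3.** *There is a rearrangement of the trigonometric system on $[0,2\pi]$ with the following property. For the uniform design, $f=0$ and any error law with $E\eta^2=\infty$, there is an admissible sequence along which $R^{(0)}_{nN}\not\to0$.*

*Proof.* Enumerate the positive integers as $\nu_1,\nu_2,\dots$ by putting $\nu_m=2^m$ when $m$ is not a square, and placing the remaining integers at the square indices. Order the system as $1,\cos\nu_1x,\sin\nu_1x,\dots$. For even $N$ let
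$$D(x)=1+2\sum_{m\le N/2}\cos\nu_mx.$$
Then $\|D\|_2^2=N+1$. Also $\|D\|_4\le C\sqrt N$, because the sums of two powers of $2$ are distinct and there are at most $\sqrt N$ other frequencies.

The matrix $\mathbf D=(D(X_i-X_j)/n)$ satisfies $H\mathbf D=\mathbf D$ and $\operatorname{Tr}\mathbf D=N+1$. Therefore
$$E\operatorname{Tr}(H-\mathbf D)^2=E\operatorname{Tr}\mathbf D^2-(N+1)=N(N+1)/n.$$
Along an admissible sequence this gives $E(nh_{12}-D(X_1-X_2))^2=o(N)$. The Paley–Zygmund and Chebyshev inequalities then show that $P(c\sqrt N\le n|h_{12}|\le C\sqrt N)\ge c$ for large $n$. Hence, with probability at least some $c_0>0$, at least $cn$ of the numbers $|h_{1j}|$ lie between $c\sqrt N/n$ and $n^{-1/2}$.

As before, we may replace $\eta$ by the difference of two independent copies. Its characteristic function $\chi$ then takes values in $[0,1]$, and by Fatou's lemma
$$L_n:=\inf_{0<|t|\le n^{-1/2}}\frac{1-\chi(t)}{t^2}\to\infty.$$
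Choose an even admissible sequence with $NL_n/n\to\infty$. Then
$$Ee^{iS}=E\prod_j\chi(h_{1j})\le1-c_0+\exp(-cNL_n/n),$$
so $S$ does not tend to zero in probability. ∎

## 5. Conclusions

For the systems (T) and (L), condition (1) is the weakest assumption on the error law under which Theorem 1.1, with the loss $R^{(q)}_{nN}$, keeps its full range of designs and sequences. For convergence in probability the critical moment increases from $1$ towards $2$ with the dimension. It is already attained by the uniform or the arcsine design, so no irregularity of the density makes it larger.

Section 2 uses only analyticity, completeness, the multiplicative property of the spaces $V_k$ and the dimension bounds (2). Theorems 2.1 and 2.2 therefore also hold for algebraic polynomials on a cube ordered by total degree, and for the trigonometric system ordered by $\max_a|\xi_a|$. We do not claim that they are sharp for those systems when $d\ge2$, since estimate (12) relies on the curvature of the sphere. All our results concern the fitted values at the design points. The excess error studied in Section 2 of [14] is not treated here.
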